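# Pruning After Sampling: An Exact Losslessness Criterion for Solvo Trees with Truncated Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree speculative decoding can be biased when sampled draft tokens influence which nodes are verified. Solvo avoids this by committing every slot before its token is drawn, and its main theorem proves losslessness at every stopping time of that growth. We extend the theorem to pruning that looks ahead, with the verifier unchanged. Any distribution over Solvo trees that satisfies a linear *balance* equation is lossless. When every draft support is larger than the node budget and smaller than the vocabulary, as in Solvo's implementation, balance is also necessary for losslessness on all targets. Some balanced distributions cannot be produced by allocating before sampling in any order. On a constructed family of targets, with Solvo's verifier and $B$ verified nodes, one of them accepts $B^{1/2-o(1)}$ tokens per cycle, while every allocate-then-sample policy averages $B^{o(1)}$. The exponent $1/2$ is optimal when the balanced distribution has prefix-determined group widths and each target has $B^{o(1)}$ possible continuations.

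## 1 Introduction

Speculative decoding lets a small draft model propose tokens that a large target model checks in one pass, without changing the target's output law (Leviathan et al., 2023; Chen et al., 2023). A draft tree offers several continuations at once. Since only a limited number of nodes can be verified, the drafter must decide which ones to keep.

This decision is delicate when the nodes contain samples, because the verifier relies on their proposal laws. Solvo (Anonymous, 2027) resolves the difficulty by *allocating before sampling*: it chooses a parent and a group width, draws the group's sample, and never removes it. Its Theorem 4.3 states that the output is exact at every stopping time of this growth. The guarantees for RheoSampling (Hu et al., 2026) and TreeSpark (Zhou et al., 2026) likewise use an order in which each retained slot is determined before its own sample is used.

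These are sufficient conditions. They do not say which other constructions are lossless, or whether those can accept more tokens. We answer both questions for Solvo's trees and verifier. The relevant condition is that the probability of keeping a tree may depend on all the samples it keeps, but on none that it discards. Statisticians call this condition *missing at random* (Rubin, 1976). It does not require any order on the samples.

Our contributions are the following.

- **An exact criterion.** Balanced tree distributions are lossless under Solvo's verifier, and under every other verifier that is lossless for all allocate-then-sample policies. For truncated drafts whose supports exceed the budget, every unbalanced distribution biases the first token of Solvo's verifier for some target (Theorem 4.2). Both directions allow adaptive group widths.
- **A polynomial gain at the same budget.** With the verifier and group format fixed, balanced pruning beats every allocate-then-sample policy by a factor $B^{1/2-o(1)}$ on average over a constructed family of targets (Theorem 4.3).
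- **Limits of the gain.** For balanced distributions with prefix-determined widths, this exponent is optimal on targets with $B^{o(1)}$ continuations. For such distributions and arbitrary targets, a constant-factor larger budget lets allocate-then-sample match every acceptance tail probability up to any fixed additive error (Theorem 4.4).

## 2 Preliminaries

### 2.1 Solvo trees and allocate-then-sample policies

Fix a prompt, a finite vocabulary, and a draft model $q$. Nodes are token strings, and the root is the empty string $\varnothing$. At each string $u$, the support of $q(\cdot\mid u)$ is ranked by probability, with ties broken in a fixed way.

In a *Solvo tree*, the root's children are an initial segment of this ranking. Every other node $u$ is either a leaf or has one *group* of some width $m\ge1$. The group consists of the set $H$ of the $m-1$ top-ranked tokens, in rank order, followed by one token
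$$z\in A:=\operatorname{supp}q(\cdot\mid u)\setminus H .$$
We call $z$ the group's *sample*. Its nominal law $s$ is $q(\cdot\mid u)$ conditioned on $A$. Node counts exclude the root.

An *allocate-then-sample (ATS) policy* starts from the root and takes a bounded number of steps. At each step it uses the current tree and private randomness to do one of three things:

- stop;
- enlarge the root group;
- choose a non-root leaf and a width, and then draw a fresh sample from $s$.

The policy does not see the target. Solvo, stopped at any stopping time, is an ATS policy.

### 2.2 The verifier

Solvo uses UniVer (Weng et al., 2026), which we recall. Let $p$ be the target. Each node has a parameter $\eta_u\in[0,1]$, with $\eta_\varnothing=1$. Each expanded node splits unit mass into token masses $a_u(t)$ and a rejection mass $d_u$. At the root, $a_\varnothing=p(\cdot\mid\varnothing)$ and $d_\varnothing=0$. For a non-root group with sample $z$, put
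$$h=\min\Big\{1,\frac{\eta_up(z\mid u)}{s(z)}\Big\},\qquad R(t)=[\eta_up(t\mid u)-s(t)]_+,\qquad \kappa=1-\sum_t\min\{\eta_up(t\mid u),s(t)\},$$
$$a_u(t)=h\mathbf 1\{t=z\}+\frac{1-h}{\kappa}R(t),\qquad d_u=\frac{1-h}{\kappa}(1-\eta_u).\tag{1}$$
If the children of $u$ have labels $c_1,\dots,c_m$, set
$$\eta_{uc_j}=\frac{a_u(c_j)}{1-\sum_{i<j}a_u(c_i)},\qquad b_u=\frac{\sum_{t\notin\{c_1,\dots,c_m\}}a_u(t)}{1-\sum_{i\le m}a_u(c_i)}.\tag{2}$$
Here $0/0=0$, and a leaf has $b_u=\eta_u$.

Each node $u$ independently *succeeds* with probability $b_u$. A subtree *rejects* if none of its nodes succeeds. The verifier accepts the first successful node $u$ in post-order, together with its prefixes, and appends one more token. At a leaf this token is drawn from $p(\cdot\mid u)$. Otherwise it is drawn from the non-child tokens in proportion to $a_u$. The *accepted length* is $|u|$.

## 3 Method

### 3.1 Balanced pruning

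**Sites and pools.** Fix a node budget $B$. The *history* of a non-root node consists of its string and the widths and samples of the groups at its proper non-root ancestors. A *site* $\sigma$ is a history together with a width. It determines a set $A_\sigma$ and a law $s_\sigma$ as in Section 2.1. We use only the finitely many sites of depth at most $B$.

The *configuration* of a tree is its set of pairs $(\sigma,z)$, one for each non-root group. It determines the tree up to the size of the root group.

A *pool* $\omega$ consists of independent samples $\omega_\sigma\sim s_\sigma$, one for each site. Write $T\subset\omega$ if $\omega_\sigma=z$ for all $(\sigma,z)\in T$. This event has probability
$$s(T)=\prod_{(\sigma,z)\in T}s_\sigma(z).$$
The pool is a device for the analysis. A procedure draws only the entries it reads.

**Definition 3.1 (Balance).** Let $\mu$ be a law on Solvo trees, and put $w(T)=\mu(T)/s(T)$. We call $\mu$ *balanced* if
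$$Z_\mu(\omega):=\sum_{T\subset\omega}w(T)=1\qquad\text{for every pool }\omega.\tag{3}$$

**Ignorable rules.** A *pruning rule* reads $\omega$ and returns a possibly random tree $T\subset\omega$. It is *ignorable* if, for each $T$, the probability of returning $T$ is the same on all pools that contain $T$.

The balanced laws are exactly the laws of ignorable rules. For an ignorable rule, the common probability must be $w(T)$, and these probabilities sum to one. Conversely, (3) allows a rule to return each $T\subset\omega$ with probability $w(T)$.

An ATS policy that reads its samples from $\omega$ is ignorable, since it keeps everything it reads. For the same reason, an ignorable rule remains ignorable if ATS growth continues from the tree it returns.

### 3.2 Discussion

**Balance without an order.** Take an odd number $n\ge3$ of root children and sample one group below each. At each child, call some tokens *promising*, with total nominal probability strictly between zero and one. Fix a tournament on the children in which each is beaten by $(n-1)/2$ others.

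If child $i$ has a promising sample and no child that beats $i$ does, keep only the groups of $i$ and of the children that beat it. At most one child can qualify, since of any two children one beats the other. If none qualifies, keep all groups. This rule is ignorable. Whenever exactly one sample is promising, it discards almost half of the groups, wherever that sample lies. The freed nodes can extend the promising branch.

No ATS policy has the law of this rule. Otherwise, fixing the policy's private randomness would give a deterministic policy that returns only trees in the rule's support. Each pool contains exactly one such tree, so this policy would equal the rule. Its first expanded site would belong to every output, whereas the rule discards each group on some pool.

**A sample's own retention is not the right test.** Take two root children whose samples are each promising with probability $1/2$. Keep each child's group exactly when the *other* sample is promising. No sample affects its own retention. However, the tree with neither group has weight $1/4$, and each tree with two promising samples has weight $1$. Thus $Z_\mu=5/4$ on some pools. For a truncated draft, Theorem 4.2 shows that this rule is biased.

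## 4 Theoretical Guarantees

### 4.1 Notations

A *verifier* is any procedure that emits a nonempty string whose law is determined by $T$, $p$ and $q$. Following Sun et al. (2025) and Solvo, continue this string by sampling from the target. Let $M_T(x)$ be the probability that the completed output starts with $x$. The verifier is *lossless under $\mu$* for $p$ if
$$\sum_T\mu(T)M_T(x)=P_{\rm target}(x)\qquad\text{for every finite string }x.$$
Lossless cycles compose to give the exact target law, because each cycle emits at least one token and can replace a target continuation.

A draft is *$B$-truncated* if, at every string, its support has more than $B$ tokens and omits at least one token. Solvo's implementation uses $128$ supported tokens and a budget of $60$, so it has this property.

A law has *fixed widths* if the width at each expanded non-root node is a function $m(u)$ of its string. A target has *at most $K$ continuations* if at most $K$ strings of each length have positive probability.

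### 4.2 The exact losslessness criterion

The starting point is Solvo's Lemma 4.2, written here for an arbitrary tree.

**Lemma 4.1 (One-step preservation).** *For Solvo's verifier, $M_T(x)$ depends on $T$ only through its configuration. If $\sigma$ is a site at a leaf of $T$, then*
$$M_T(x)=\sum_{z\in A_\sigma}s_\sigma(z)\,M_{T\cup\{(\sigma,z)\}}(x).\tag{4}$$

**Theorem 4.2 (Exact criterion).** *Let $\mu$ be any law on Solvo trees with at most $B$ nodes. Consider the following statements.*

*(a) The law $\mu$ is balanced.*

*(b) For every target, every verifier that is lossless under all ATS policies is lossless under $\mu$.*

*(c) For every target, Solvo's verifier is lossless under $\mu$.*

*(d) For every target, the first token emitted by Solvo's verifier under $\mu$ has the target law.*

*For every draft, (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). For a $B$-truncated draft, all four statements are equivalent.*

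The theorem places no restriction on how $\mu$ is generated. Widths, depths and retained branches may all be chosen after inspecting samples. The verifier needs neither the pruning rule nor the discarded tokens.

Adaptive widths complicate both directions. For sufficiency, different widths give different couplings, so there is no single full tree on which to condition. We construct a signed substitute. For necessity, all sites at one string share a target distribution, which therefore cannot be varied separately at each site. We distinguish the sites by the poles of a rational function. The proofs are in Appendix A.

### 4.3 Acceptance gains and their limits

Both results in this section use Solvo's verifier.

**Theorem 4.3 (Polynomial separation).** *For every sufficiently large $B$, there are a vocabulary, a draft, a finite family of targets with $O(\log B)$ continuations each, and a balanced fixed-width law $\mu$ on trees with at most $B$ nodes, such that:*

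1. *Under $\mu$, the expected accepted length is at least $B^{1/2-o(1)}$ for every target in the family.*
2. *Under any ATS policy with at most $B$ nodes, the expected accepted length averaged over the family is at most $B^{o(1)}$.*

The ATS policy may know the family, use randomness, and choose arbitrary widths adaptively.

**Theorem 4.4 (Simulation).** *Let $\mu$ be a balanced fixed-width law on trees with at most $B$ nodes.*

1. *There is an ATS policy with at most $B$ nodes such that, for every target and every string $v$,*
$$\Pr\nolimits_{\rm ATS}(v\text{ is accepted})\ge\Pr\nolimits_\mu(v\text{ is accepted})^2 .$$
*If the target has at most $K$ continuations, the expected accepted lengths satisfy $\mathrm{Len}_\mu^2\le KB\,\mathrm{Len}_{\rm ATS}$.*

2. *For every $\theta\in(0,1/2]$, there is an ATS policy with at most $B+3B\lceil\log_2(1/\theta)\rceil/\theta$ nodes such that, for every target and every $\ell$,*
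$$\Pr\nolimits_{\rm ATS}(\text{accepted length}\ge\ell)\ge\Pr\nolimits_\mu(\text{accepted length}\ge\ell)-3\theta .$$

Part 1 bounds the ratio of tokens emitted per cycle:
$$\frac{1+\mathrm{Len}_\mu}{1+\mathrm{Len}_{\rm ATS}}\le1+\frac{\sqrt{KB}}2 .$$
The exponent in Theorem 4.3 is therefore optimal for fixed-width laws and $K=B^{o(1)}$.

### 4.4 Connection to Solvo

Let $T_1\preceq\dots\preceq T_N$ be Solvo's growth. For any stopping time $\tau\le N$, the law of $T_\tau$ is balanced. The implication (a) $\Rightarrow$ (c) therefore contains Solvo's Theorem 4.3. The tournament rule shows that it is strictly more general.

There is also a converse within Solvo's own growth. Suppose the draft is $B$-truncated and $\tau\le N$ is an arbitrary random index. Then $T_\tau$ is lossless for all targets exactly when its configuration has the law obtained at some randomized stopping time. Indeed, the configurations of this growth that lie in a pool $\omega$ are precisely those visited on $\omega$. Balance says that their total weights sum to one. We can then stop at each configuration with probability equal to its weight divided by one minus the earlier weights. Looking ahead thus gives new lossless configuration laws only when it departs from a single growth order.

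## 5 Related Work

**Losslessness of adaptive trees.** Solvo combines the mixed groups of Hu et al. (2025) with UniVer, which builds on block and traversal verification (Sun et al., 2025; Weng et al., 2025). UniVer's general theorem assumes that each group is conditionally independent of the tree outside its subtree (Weng et al., 2026, Theorem 4). RheoSampling treats a particular proxy-score pruning rule (Hu et al., 2026, Theorem 1). TreeSpark and BudgetSpec require admission to be decided before the proposal is observed (Zhou et al., 2026, Proposition 1; Luo et al., 2026, Proposition 1). These results give sufficient conditions, in several cases for other group formats. Theorem 4.2 gives a necessary and sufficient condition for Solvo's format with truncated drafts.

**Shared randomness.** A different approach verifies with shared Gumbel noise (Daliri et al., 2024; Dumoulin et al., 2026). Zeng and Zanette (2026, Theorem 2) prove that every tree policy is then lossless. That guarantee comes from replacing the verifier. It does not determine which policies are lossless for a verifier that uses proposal probabilities.

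**Missing data and stopping sets.** The balance condition comes from earlier work in statistics. It is the normalization of a mechanism that is missing, or coarsened, at random (Rubin, 1976; Gill and Grünwald, 2008). Robins and Gill (1997) showed that such mechanisms need not arise from sequential observation, and Farewell et al. (2018) describe them in the language of stochastic processes. Related notions include stopping over partially ordered sets (Mandelbaum and Vanderbei, 1981), pseudo-stopping times (Nikeghbali and Yor, 2005), and local sets (Schramm and Sheffield, 2013). The last step of our sufficiency proof is the usual averaging argument from this literature. Our additions are the treatment of adaptive widths, the converse for Solvo's verifier, and the acceptance bounds.

**Subcube partitions.** Equation (3) is also the covering constraint of the partition bound (Jain and Klauck, 2010). Subcube partitions can be more efficient than decision trees (Kothari et al., 2015), and for $n=3$ the tournament rule is the familiar five-part partition of the cube. Harsha et al. (2016) convert partition-bound solutions into decision trees under product distributions, which is the closest precedent for Theorem 4.4(2). The proof of Theorem 4.3 uses the polynomial set systems of Nisan and Wigderson (1994).

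## 6 Conclusion

Solvo's verifier remains exact under every balanced law, including laws that no order of allocation and sampling produces. For $B$-truncated drafts, no other law is lossless for all targets. On constructed instances, the larger class increases accepted length by a polynomial factor at the same verification budget.

## A Proofs of the Theoretical Guarantees

### A.1 Proof of Lemma 4.1: One-step preservation

This argument is due to Solvo and UniVer. We include it for completeness.

*Proof.* In (1), averaging over $z\sim s$ gives $\mathbb E(1-h)=\kappa$. Hence
$$\mathbb E\,a_u(t)=\min\{s(t),\eta_up(t\mid u)\}+R(t)=\eta_up(t\mid u),\qquad \mathbb E\,d_u=1-\eta_u .$$
These identities also hold when $\kappa=0$, since then $\eta_u=1$, $s=p(\cdot\mid u)$ and $h=1$.

Condition on the traversal entering the subtree at $u$. If $u$ is a leaf, it rejects with probability $1-\eta_u$. It yields $ut$ followed by a target continuation with probability $\eta_up(t\mid u)$. If $u$ has a group of leaves, the products from (2) telescope, and the corresponding probabilities are $d_u$ and $a_u(t)$. The two cases agree on average. Nothing outside the subtree changes, so (4) follows.

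A leaf $t$ appended to the root group is reached only if all earlier root subtrees reject. On that event, $t$ is emitted with the same probability as it previously was by the root. The probabilities of the other tokens are also unchanged. Thus enlarging the root group preserves $M_T$. ∎

We will use three further facts.

**(V1)** A subtree with $\eta_u=0$ always rejects, and one with $\eta_u=1$ never rejects. In the first case all token masses vanish. In the second, $b_u=1$ or some child has parameter one, and induction applies.

**(V2)** The accepted node is the longest prefix of the completed output that belongs to the tree, because the appended token is never a child of that node.

**(V3)** A subtree grown below $u$ with fresh samples rejects with average probability $1-\eta_u$. This follows by applying the local replacement above one group at a time.

### A.2 Proof of Theorem 4.2: Sufficiency

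Call a site *available* at a configuration $S$ if it is a site at a leaf of the tree with configuration $S$ and the largest possible root group.

**Lemma A.1 (A terminal variable).** *Let $M$ be a real function on configurations that satisfies (4) at every available site. There is a real function $F$ on pools such that $M(T)=\mathbb E[F(\omega)\mid T\subset\omega]$ for every configuration $T$.*

*Proof.* Define $f$ recursively by $M(S)=\sum_{S'\subseteq S}f(S')$, where the sum ranges over configurations. We claim that
$$\sum_zs_\sigma(z)f(S\cup\{(\sigma,z)\})=0\qquad\text{whenever $\sigma$ is available at $S$.}\tag{5}$$
Substituting the definition of $f$ into (4) gives
$$\sum_{\substack{S'\subseteq S\\ \sigma\text{ available at }S'}}\ \sum_zs_\sigma(z)f(S'\cup\{(\sigma,z)\})=0 .$$
Induction on $|S|$ proves (5).

Put $F(\omega)=\sum_{S\subset\omega}f(S)$. Then
$$\mathbb E[F\mid T\subset\omega]=\sum_Sf(S)\Pr(S\subset\omega\mid T\subset\omega).$$
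If every site of $S$ is a site of $T$, the conditional probability is $\mathbf 1\{S\subseteq T\}$. These terms sum to $M(T)$.

For any other $S$, choose a deepest site $\sigma$ of $S$ that is not a site of $T$, breaking ties by a fixed order on sites. No site of $S$ lies below $\sigma$. Such a site would have $\sigma$ in its history, so it could not be a site of $T$ either. Hence $S=S'\cup\{(\sigma,z)\}$ with $\sigma$ available at $S'$.

Changing $z$ does not change the choice of $\sigma$. The remaining configurations therefore split into classes indexed by $(S',\sigma)$. Each class contributes
$$\Pr(S'\subset\omega\mid T\subset\omega)\sum_zs_\sigma(z)f(S'\cup\{(\sigma,z)\}),$$
which vanishes by (5). ∎

*Proof of (a) $\Rightarrow$ (b).* Fix a target, a string $x$, and a verifier that is lossless under all ATS policies. We first show that this verifier satisfies the conclusions of Lemma 4.1.

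Given $T$, consider the policy that creates the root group of $T$ and then expands its sites, parents first. It stops when a sample differs from that in $T$, or when $T$ is complete. Compare it with the policy that additionally expands $\sigma$ when $T$ is complete. Both are lossless, and they reach $T$ with probability $s(T)>0$. Subtracting their output probabilities gives (4). The same comparison, with a root enlargement as the last step, shows that $M_T(x)$ depends only on the configuration.

Apply Lemma A.1 to $M_T(x)$. If $\mu$ is balanced, then
$$\sum_T\mu(T)M_T(x)=\sum_Tw(T)\,\mathbb E\big[F\,\mathbf 1\{T\subset\omega\}\big]=\mathbb E[FZ_\mu]=\mathbb E F .$$
This is the value of $M_T(x)$ on the root-only tree. It equals $P_{\rm target}(x)$, because stopping immediately is an ATS policy. ∎

By Lemma 4.1 and bounded optional stopping, Solvo's verifier is lossless under every ATS policy. This proves (b) $\Rightarrow$ (c). The implication (c) $\Rightarrow$ (d) is immediate.

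### A.3 Proof of Theorem 4.2: Necessity

Assume that the draft is $B$-truncated and that (d) holds. In this subsection we consider only sites that occur in trees with at most $B$ nodes. They all have $|A_\sigma|\ge2$.

**An open family of targets.** For $|u|\le B$ and $t\in\operatorname{supp}q(\cdot\mid u)$, choose numbers
$$0<\pi_u(t)<q(t\mid u).\tag{6}$$
Set $p(t\mid u)=\pi_u(t)$ and put the remaining mass on a token outside the draft support. Let $*$ be that token at the root. For a token set $E$, write $\pi_u(E)=\sum_{t\in E}\pi_u(t)$.

The parameter $\eta$ of a node depends only on its history and on the variables at its proper prefixes. Denote its value at a site by $\eta_\sigma$. Under (6), we have $\eta_\sigma\pi_u(z)<s_\sigma(z)$ for all $z\in A_\sigma$. Hence $(1-h)/\kappa$ equals
$$\varphi_\sigma(z)=\frac{1-\eta_\sigma\pi_u(z)/s_\sigma(z)}{1-\eta_\sigma\pi_u(A_\sigma)} .$$
Equation (1) becomes
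$$a_u(z)=\frac{\eta_\sigma\pi_u(z)}{s_\sigma(z)},\qquad a_u(c)=\eta_\sigma\pi_u(c)\varphi_\sigma(z)\quad(c\in H),\qquad d_u=(1-\eta_\sigma)\varphi_\sigma(z).\tag{7}$$
By induction, every non-root parameter lies in $(0,1)$ and is a rational function of the variables.

**The first-token probability.** The subtree at a non-root node $u$ rejects with probability $(1-\eta_u)\prod\varphi_\sigma(z)$, where the product ranges over the groups in that subtree. This follows by induction from (7) and the identity
$$(1-b_u)\prod_j(1-\eta_{uc_j})=d_u .$$
The first token is $*$ exactly when all root subtrees reject and the root draws $*$. Therefore
$$M_T(*)=p(*\mid\varnothing)\prod_{(\sigma,z)\in T}\varphi_\sigma(z).$$
Statement (d) now gives
$$\sum_Tw(T)\prod_{(\sigma,z)\in T}x_\sigma(z)=1,\qquad x_\sigma(z):=\frac{s_\sigma(z)-\eta_\sigma\pi_u(z)}{1-\eta_\sigma\pi_u(A_\sigma)},\tag{8}$$
where $u$ is the string of $\sigma$. Since (8) holds on the open box (6), it is an identity of rational functions.

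**Lemma A.2 (Histories are identifiable).** *Distinct histories of the same string have distinct rational functions $\eta$.*

*Proof.* A string of length one has only one history. For the induction step, consider a history of $ut$, where $u$ is nonempty. Let $\eta$ be the parameter at $u$, and let $H,A,s,z$ describe the group at $u$. Expand $\pi_u(t)/\eta_{ut}$ as a power series in the variables $\pi_u$. The function $\eta$ does not involve these variables.

If $t\in H$, let $E$ be the set of tokens ranked above $t$. Equations (2) and (7) give
$$\frac{\pi_u(t)}{\eta_{ut}}=\frac1{\eta\varphi(z)}-\pi_u(E)=\frac1\eta+\Big[\frac{\pi_u(z)}{s(z)}-\pi_u(A)-\pi_u(E)\Big]+\text{higher terms}.$$
If $t=z$, they give
$$\frac{\pi_u(t)}{\eta_{ut}}=\frac{s(t)}\eta-s(t)\varphi(t)\pi_u(H)=\frac{s(t)}\eta-s(t)\pi_u(H)+\text{higher terms}.$$

In the first case, $s(z)<1$ because $|A|\ge2$. The linear part then has exactly one positive coefficient, which identifies $z$. Its support is the disjoint union $A\cup E$. Since $E$ is determined by $t$, this identifies $A$ and hence the width.

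In the second case, the linear part has no positive coefficient. Its support is $H$, which identifies the width, and the sample is $t$.

Thus $\eta_{ut}$ determines the group at $u$. The constant term then determines $\eta$, which determines the history of $u$ by induction. ∎

*Proof of (d) $\Rightarrow$ (a).* Fix a pool $\omega$. We replace each $x_\sigma(z)$ in (8) by $\mathbf 1\{z=\omega_\sigma\}$ while preserving the identity. We treat all sites at one string together, taking strings in order of decreasing length.

Suppose that the replacement has been made at all strings longer than $u$. The variables $\pi_u$ now occur only in the factors for sites at $u$. A tree has at most one such site. The identity therefore has the form
$$c_0+\sum_{\sigma\text{ at }u}\ \sum_{z\in A_\sigma}c_\sigma(z)x_\sigma(z)=0,\tag{9}$$
with coefficients in the field $\mathbb K$ of rational functions in the other variables. Write the term for $\sigma$ as $N_\sigma/D_\sigma$, where
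$$N_\sigma=\sum_zc_\sigma(z)\big(s_\sigma(z)-\eta_\sigma\pi_u(z)\big),\qquad D_\sigma=1-\eta_\sigma\pi_u(A_\sigma).$$

Each $D_\sigma\in\mathbb K[\pi_u]$ has degree one and constant term one. Different widths give different sets $A_\sigma$. Different histories give different $\eta_\sigma$, by Lemma A.2. Hence the $D_\sigma$ are pairwise coprime.

Clearing denominators in (9) shows that $D_\sigma$ divides $N_\sigma$. As $N_\sigma$ has degree at most one, $N_\sigma=\gamma_\sigma D_\sigma$ for some $\gamma_\sigma\in\mathbb K$. Comparing coefficients of $\pi_u(z)$ gives $c_\sigma(z)=\gamma_\sigma$ for every $z\in A_\sigma$. So (9) says that $c_0+\sum_\sigma\gamma_\sigma=0$. It remains true when each $x_\sigma$ at $u$ is replaced by a point mass.

After all strings have been treated, (8) reads $\sum_{T\subset\omega}w(T)=1$. ∎

### A.4 Proof of Theorem 4.3: Polynomial separation

In the construction, each target has one long continuation that can be accepted. It is reached only when certain earlier subtrees all reject. The budget suffices to inspect all of the earlier subtrees, or to inspect a few and include one long continuation.

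**Parameters.** For an integer $r\ge4$, put
$$k=r^2,\qquad N=2^k,\qquad n=k2^r .$$
Choose the largest $r$ with $B\ge nN^2+n+N$. Then $r=\Theta(\sqrt{\log B})$ and $B=N^22^{O(r)}$. Set
$$L=\Big\lfloor\frac{B-n-N}{n}\Big\rfloor,\qquad G=(n-k-1)L,\qquad \zeta=B^{-2}.$$
We have $L\ge N^2\ge2n+N$ and $n\ge2k+3$. Consequently
$$B<(n+1)L\le2G,\qquad B-G<(k+2)L.\tag{10}$$

**Sets and patterns.** Let $\mathbb F$ be the field with $2^r$ elements, and choose $X\subseteq\mathbb F$ with $|X|=k$. Call the $n$ elements of $X\times\mathbb F$ *signals*. Each of the $N$ polynomials $j$ of degree less than $r$ defines a set
$$C_j=\{(x,j(x)):x\in X\}$$
of $k$ signals. Any $r$ signals lie in at most one such set.

There are patterns $\xi_j\in\{0,1\}^{C_j}$ such that every assignment of bits to all signals matches fewer than $n$ patterns. To see this, choose the patterns independently and uniformly. A fixed assignment matches at least $n$ of them with probability at most $\binom NnN^{-n}\le1/n!$. The union bound over assignments is $2^n/n!<1$. Fix such patterns.

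**The draft.** At the root, the draft ranks the $n$ signals first, followed by $N$ *gate* tokens $e_j$.

- After a signal, its support consists of $L-1$ *filler* tokens followed by two equally likely tokens $0$ and $1$.
- After a gate, its support consists of $G-1$ fillers followed by a token $g$.
- At all other strings, it is the point mass on $g$.

In a list with $f$ fillers, give the $i$th filler weight $(\zeta/2)^i$ and each non-filler weight $(\zeta/2)^{f+1}$, then normalize.

Call a group at a signal or gate *narrow* if its set $A$ contains a filler, and *wide* otherwise. In a narrow group, the non-fillers have total probability at most $\zeta$ under $s$. A wide signal group has at least $L$ nodes, and a wide gate group has $G$ nodes.

**The targets.** Target $p_j$ gives the signals of $C_j$, in rank order, first-token probabilities $2^{-1},\dots,2^{-k}$. It gives $e_j$ the remaining probability $2^{-k}$. After a signal $i\in C_j$, it emits $1-\xi_j(i)$ and then repeats a token outside all draft supports. After $e_j$, it repeats $g$. It has $k+1$ continuations.

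By (2), each signal of $C_j$ has $\eta=1/2$, the gate $e_j$ has $\eta=1$, and every other root child has $\eta=0$.

*Proof of part 1.* Use the full root group and sample a group of width $L$ at each signal. The samples are independent fair bits. Let $J$ be the set of patterns they match, so $|J|<n$.

Choose each $j\in J$ with probability $1/n$. If $j$ is chosen, keep the signal groups in $C_j$, add a group of width $G$ at $e_j$, and add a chain of $L$ width-one groups below $e_jg$. If no pattern is chosen, keep all $n$ signal groups and add nothing.

Every output has $n+N+nL\le B$ nodes, and the widths are fixed. The tree for $j$ is returned with probability $1/n$ on every pool that contains it. A tree with all signal groups is returned with probability $1-|J|/n$, which its own samples determine. The rule is therefore ignorable, and its law is balanced.

The tree for $j$ is returned with overall probability $1/(nN)$. On that tree under $p_j$, each signal group has $h=0$, $\kappa=1/2$ and $d=1$, so it rejects. Every node on the path from $e_j$ to the end of the chain has parameter one. The verifier accepts all $L+2$ tokens of that path. Hence the expected accepted length is at least
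$$\frac L{nN}\ge\frac Nn=\sqrt B\,2^{-O(r)} .\qquad∎$$

*Proof of part 2.* Fix an ATS policy with at most $B$ nodes. Its tree law is the same for all $j$. Let $\rho_j(T)$ be $M_T(e_j)$ under $p_j$. By Lemma 4.1, it is a bounded martingale along the growth, and we may compute it with the full root group. By (V1), it is the product of the rejection probabilities of the signal subtrees in $C_j$.

An unexpanded signal contributes $1/2$ to this product, and a wide group contributes at most $1$. Consider a narrow group. If its sample is the target's next token, then $h=1$, and the subtree never rejects. Otherwise $h=0$ and all its children have parameter zero. It then rejects with probability $1/(2\kappa)\le1/(2(1-\zeta))$.

Thus, whenever at most $r$ signals of $C_j$ have wide groups,
$$\rho_j\le2^{r-k}(1-\zeta)^{-k}\le\beta:=\frac{2^{r+1}}N.\tag{11}$$

Let $W_j$ be the event that the final tree $T$ has a wide group at $e_j$. By (10), these events are disjoint, and on each of them $T$ has at most $k+1$ wide signal groups.

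Let $E_j$ be the event that at least $r$ of the first $k+1$ wide signal groups lie in $C_j$. If fewer than $k+1$ are created, use all of them. Since any $r$ signals lie in at most one $C_j$,
$$\sum_j\mathbf 1_{E_j}\le\binom{k+1}{r}.$$
Stop the martingale $\rho_j$ at the step at which $E_j$ first occurs. Inequality (11) holds at that step, so optional stopping gives
$$\mathbb E[\rho_j(T);E_j]\le\beta\Pr(E_j).$$
On $W_j\setminus E_j$, inequality (11) holds for the final tree. Summing over $j$ yields
$$\sum_j\mathbb E[\rho_j(T);W_j]\le\beta\Big(\binom{k+1}r+1\Big)=\frac{2^{O(r\log r)}}N.\tag{12}$$

Under $p_j$, accepting more than two tokens requires $e_jg\in T$. Given $T$, it has probability at most $\rho_j(T)$. The node $e_jg$ is present only if $W_j$ occurs or a narrow gate group samples $g$. The latter event has probability at most $B\zeta=1/B$.

The accepted length never exceeds $B$. By (12), its expectation averaged over $j$ is at most
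$$2+B\Big(\frac1B+\frac{2^{O(r\log r)}}{N^2}\Big)=2^{O(r\log r)}=B^{o(1)} .\qquad∎$$

### A.5 Proof of Theorem 4.4: Simulation

Extend the width function $m(u)$ to all strings, using width one where it is undefined. Let $T_\omega$ be the tree with the full root group in which every non-root node of depth at most $B$ is expanded with width $m(u)$ and the sample from $\omega$. Let $Y$ be the target-completed output of the verifier on $T_\omega$.

For any subtree $S$ with these widths, repeated use of Lemma 4.1 gives
$$\Pr(Y\text{ starts with }v\mid S\subset\omega)=M_S(v).$$
Let $T$ be produced by any ignorable rule with these widths, using private randomness independent of $(\omega,Y)$. Multiply the last identity by $w(S)s(S)$ and sum over trees $S$ that contain $v$. By (V2),
$$\Pr(v\text{ is accepted on }T)=\Pr(v\in T,\ Y\text{ starts with }v).\tag{13}$$
This applies both to the ignorable rule with law $\mu$ and to the ATS policies below.

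*Proof of part 1.* The policy privately draws $T'\sim\mu$, independently of $(\omega,Y)$, and takes its root group. It then expands a node $u$ of its own tree $Q$, with width $m(u)$, exactly when the string $u$ is expanded in $T'$. Thus $Q$ has at most $B$ nodes.

If $v$ belongs to both $T'$ and $T_\omega$, it belongs to $Q$. By (13),
$$\Pr\nolimits_{\rm ATS}(v\text{ is accepted})\ge\Pr(v\in T')\,\Pr(v\in T_\omega,\ Y\text{ starts with }v).$$
Each factor is at least $\Pr_\mu(v\text{ is accepted})$.

Expected accepted length is the sum of acceptance probabilities over nonempty strings. By losslessness, at most $KB$ of these probabilities are nonzero under $\mu$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of part 2.* Let $T$ be produced from $\omega$ by the ignorable rule with law $\mu$. The policy starts with the largest root group in the support of $\mu$. At a current tree $S$, give each non-root leaf $u$ the score
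$$\delta_S(u)=\Pr(u\text{ is expanded in }T\mid S\subset\omega).$$
Expand the first leaf with score at least $\theta$, using width $m(u)$, and stop when there is none. Let $Q$ be the final tree. We analyze $Q$ and truncate its growth to meet the budget.

**Size.** Given the current tree, each group about to be added belongs to $T$ with probability at least $\theta$. The groups of $T$ have at most $B$ nodes in total. Hence, from any current tree, the expected number of further nodes is at most $B/\theta$.

Divide the growth into phases, each ending once it has added at least $2B/\theta$ nodes. Every added group has at most $B$ nodes, so a phase adds at most $3B/\theta$. By Markov's inequality, each phase is completed with conditional probability at most $1/2$. Stopping after $\lceil\log_2(1/\theta)\rceil$ phases therefore meets the stated budget and changes $Q$ with probability at most $\theta$.

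**Coverage.** By (13), it remains to prove that
$$\Pr(\text{some prefix of }Y\text{ lies in }T\text{ but not in }Q)\le2\theta.\tag{14}$$
Condition on $Q=S$. The policy is deterministic given the pool, so this is the event $S\subset\omega$. List the non-root leaves of $S$ in traversal order as $u_1,u_2,\dots$, with parameters $\eta_1,\eta_2,\dots$. Let $D_i$ be the event that $T$ expands $u_i$. The stopping rule gives $\Pr(D_i)<\theta$.

Let *block $i$* consist of the pool entries and verifier coins at or below $u_i$. The blocks are independent. Let $X_i$ indicate that the subtree of $T_\omega$ at $u_i$ contains a successful node. It is a function of block $i$, and $\Pr(X_i=1)=\eta_i$ by (V3). Let $I$ be the first index with $X_i=1$, or $\infty$ if there is none.

On the event in (14), the longest prefix of $Y$ in $S$ is a leaf that $T$ expands. This is because $S$ contains the root group of $T$, and the two trees have the same group at any non-root node that both expand. By the post-order rule, this leaf is $u_I$. It suffices to bound $\sum_i\Pr(I=i,\ D_i)$.

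Balance gives
$$\Pr(D_j\mid\omega)=1-\sum_{\substack{U\subset\omega\\ U\text{ does not expand }u_j}}w(U).\tag{15}$$
The right side does not involve block $j$. Hence $D_j$ is independent of $X_j$, and
$$\Pr(D_j,\ X_j=1)\le\theta\eta_j .$$

Fix $i$ with $\Pr(I=i)>0$. Redraw block $i$ conditioned on $X_i=1$. For each $j<i$ with $X_j=1$, redraw block $j$ conditioned on $X_j=0$. The resulting pool $\omega'$ has the law of $\omega$ given $I=i$.

Any tree contained in $\omega$ that expands none of the redrawn leaves is also contained in $\omega'$. Such a tree does not expand $u_i$, and its weight is the same on both pools. Applying (15) to $\omega'$ and averaging gives
$$\Pr(D_i\mid I=i)\le\Pr(D_i)+\sum_{j<i}\Pr(D_j,\ X_j=1)\le\theta\Big(1+\sum_{j<i}\eta_j\Big).$$
Finally,
$$\sum_i\Pr(I=i)\sum_{j<i}\eta_j\le\sum_j\eta_j\Pr(I\ge j)=\sum_j\Pr(I=j)\le1 .$$
This proves (14). Adding the truncation probability gives the loss $3\theta$. ∎

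## B Limitations

**Scope of the criterion.** Necessity is proved for Solvo's group format and $B$-truncated drafts. It concerns losslessness for all targets, so an unbalanced law may still be lossless for a particular target.

**Scope of the acceptance bounds.** The separation uses a vocabulary that grows with $B$ and a draft that ranks useless tokens first. It counts verified nodes and does not charge for discarded draft work. It does not bound policies that change the verifier or the group format. For arbitrary targets and widths, we know only that the worst equal-budget ratio of tokens per cycle lies between $B^{1/2-o(1)}$ and $B+1$. We report no experiments and claim no wall-clock gain on language models.
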